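# CONVERGENCE RATES OF DETERMINISTIC TIME-SHARING IN MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A time-sharing policy steers a long-run average cost to a target by assigning the regeneration cycles of a Markov decision process to two stationary policies, according to a schedule fixed in advance. This paper studies how fast the law of the process, and with it the expected one-step cost, can converge under such a schedule. The cycle lengths are assumed to have an exponential moment and span one, and the cost to be bounded.

If the cycle-length distributions are known, the error at time $n$ can be made $O(\exp(-\kappa n^{1/3}))$. Except for countably many targets, only the constant $\kappa$ can be improved. If the schedule may depend only on the required fraction $r$ of cycles, the critical exponent drops to $1/7$ for every $r$ of Roth type, hence for almost every $r$. Each exponent below $1/7$ is then achieved by one schedule in all models at once, and no exponent above $1/7$ is.

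## 1. INTRODUCTION:

Let $g_0$ and $g_1$ be Markov stationary policies for a Markov decision process (MDP) with countable state space. Suppose that their long-run average costs bracket a target value, $J(g_0)<V<J(g_1)$. Makowski and Shwartz [11] compare several ways of combining the two policies so as to obtain the average cost $V$.

One of these, the *time-sharing* method of Altman and Shwartz (see [1]), uses neither a coin nor an estimator. The trajectory is cut into cycles at the visits to a privileged state. A binary sequence $\{s_k\}_0^\infty$, chosen beforehand, prescribes the policy $g_{s_k}$ for cycle $k$. If $T_i$ is the mean cycle length under $g_i$, the target is met when the ones have density

$$r=\frac{T_0[V-J(g_0)]}{T_1[J(g_1)-V]+T_0[V-J(g_0)]}.\tag{1.1}$$

This guarantee concerns time averages. The behavior at a given time is raised after equation (3.17) of [11], where the index $\eta_n$ of the policy in force at time $n$ is anticipated to have a Bernoulli limit in a suitable sense. Ordinary convergence in law does not follow from (1.1), as Section 2 shows. Under the assumptions made below, a periodic schedule gives geometric convergence when $r$ is rational. For irrational $r$ two questions remain:

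**(Q1):** How fast can a schedule converge if it is designed for a known model?

**(Q2):** How fast can it converge if it is designed from the number $r$ alone?

The second question reflects the main practical attraction of time-sharing, namely that (1.1) involves only two costs and two mean return times.

Both questions are answered here for bounded costs and for cycle lengths with an exponential moment and span one. For (Q1), the rate $\exp(-\kappa n^{1/3})$ is attainable in total variation for every target (Theorem 4.1). For all but countably many targets, every schedule has a cost error above $\exp(-Cn^{1/3})$ infinitely often (Theorem 5.1).

For (Q2), let $r$ be of Roth type, as are almost all numbers and all algebraic irrationals. For each $\beta<1/7$, one schedule achieves the rate $\exp(-\kappa n^\beta)$ in every model (Theorem 4.2). No schedule does so for $\beta>1/7$, even within a one-parameter family of models that share all the quantities in (1.1) (Theorem 5.2).

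The lower bounds concern schedules fixed in advance. Tossing an independent coin in each cycle makes the process regenerative and restores geometric convergence, so the two exponents measure the price of doing without the coin.

The analysis of time-sharing in [1, 11] deals with long-run averages. Renewal theorems for non-identically distributed lifetimes, such as [14], do not address the design of the sequence for speed. The closest quantitative results come from one-bit quantization. When both cycle lengths are geometric with mean 2,

$$P[\eta_n=1]=2^{-n}\sum_k\binom nk s_k,$$

and for such sums Güntürk and Li [9] obtain every fixed polynomial rate. Theorems 4.1 and 5.1 replace this by a sharp stretched exponential rate. They also allow two different cycle laws, for which the dependence on $\{s_k\}$ is nonlinear. Exponential accuracy is known for band-limited signals [7] and for Abel means [8].

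Several tools are borrowed. Carrying rounding errors forward is the principle of sigma-delta modulation [4], and the use of quadratically spaced delays is due to Güntürk [7]. The proof of Theorem 5.1 adapts the subarc estimates of Borwein and Erdélyi [3], in the way that produced the exponent $1/3$ in trace reconstruction [5, 12]. Lemma 5.1 is a quantitative version of the classical rigidity of integer sequences with a spectral gap (see [2]), and uses Fekete's small integer polynomials [6]. No counterpart of the exponent $1/7$ appears to be known.

Section 2 describes the model, and Section 3 reduces convergence to an approximation problem. The schedules are constructed in Section 4, and the lower bounds are proved in Section 5.

Throughout, $K$ and $\kappa$ denote positive constants that may change from line to line. The distance from $x$ to the nearest integer is $\|x\|$, and $\mathrm i$ is the imaginary unit.

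## 2. MODEL AND ASSUMPTIONS:

### Cycles

The states and actions are denoted by $X_n$ and $U_n$, $n=0,1,\ldots$. The process starts at a privileged state $x_0$, and $T:=\inf\{n\ge1:X_n=x_0\}$. For $i=0,1$, put $\phi_i(z):=E^{g_i}z^T$ and $T_i:=E^{g_i}T$. The standing assumptions are as follows.

**(A1):** There is $\rho>1$ with $E^{g_i}\rho^T<\infty$ for $i=0,1$.

**(A2):** Both cycle lengths have span one, i.e., $|\phi_i(z)|<1$ whenever $|z|=1$ and $z\ne1$.

Condition (A1) holds for finite irreducible chains. Condition (A2) holds if, under each policy, $T$ can take two consecutive values. The one-step cost $c$ is bounded and measurable.

### Schedules

A *schedule* is a deterministic sequence $s=\{s_k\}_0^\infty$ in $\{0,1\}$. Expectation under the corresponding policy is written $E^s$. Given $0<r<1$, put

$$w_k:=\sum_{j<k}(s_j-r).\tag{2.1}$$

The schedule has *density* $r$ if $w_k=o(k)$. The long-run distribution of $(X_n,U_n,\eta_n)$ is then

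$$\pi_r(f):=\frac{(1-r)E^{g_0}\sum_{n<T}f(X_n,U_n,0)+rE^{g_1}\sum_{n<T}f(X_n,U_n,1)}{(1-r)T_0+rT_1},$$

and (1.1) says that $\pi_r(c)=V$. The error at time $n$ is measured by

$$\Delta_n(s):=\sup_{|f|\le1}\big|E^sf(X_n,U_n,\eta_n)-\pi_r(f)\big|.\tag{2.2}$$

Density $r$ does not imply $\Delta_n(s)\to0$. Let the $j$th frame consist of $\lceil(1-r)j^2\rceil$ zeros followed by $\lceil rj^2\rceil$ ones. Each of these two runs has expected duration of order $j^2$, while its endpoints have standard deviation $O(j^{3/2})$. By Chebyshev's inequality, $P[\eta_n=1]$ has both 0 and 1 as limit points.

### An arithmetic condition

The number $r$ is of *Roth type* if $\inf_{h\ge1}h^{1+\epsilon}\|hr\|>0$ for every $\epsilon>0$. This holds for almost every $r$ and, by Roth's theorem, for every algebraic irrational. It is assumed only in Theorems 4.2 and 5.2.

## 3. A CONVERGENCE CRITERION:

### Generating functions

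For $z=e^{x+\mathrm i\theta}$ near 1, condition (A1) gives

$$\log|\phi_i(z)|=T_ix+\tfrac12\mathrm{Var}^{g_i}(T)(x^2-\theta^2)+O(|x|^3+|\theta|^3),\tag{3.1}$$

and the variances are positive by (A2). Use (3.1) near 1, and (A2) with compactness elsewhere. For small $\epsilon_0>0$, the set $\Omega:=\{|z|\le\exp(\epsilon_0(\arg z)^2)\}$, with $|\arg z|\le\pi$, then lies in $\{|z|<\rho\}$, and

$$|\phi_i(z)|\le\exp(-\kappa|1-z|^2),\qquad z\in\Omega.\tag{3.2}$$

The starting time of cycle $k$ has generating function $\Pi_k:=\prod_{j<k}\phi_{s_j}$. For bounded $f$, put

$$R_i:=\sum_{k:\,s_k=i}\Pi_k,\qquad b_i(z):=E^{g_i}\sum_{n<T}f(X_n,U_n,i)z^n.$$

Telescoping and the strong Markov property give, for $|z|<1$,

$$(1-\phi_0)R_0+(1-\phi_1)R_1=1,\qquad \sum_nz^nE^sf(X_n,U_n,\eta_n)=b_0R_0+b_1R_1.\tag{3.3}$$

By (3.2), the series $R_i$ converge locally uniformly on $\Omega\setminus\{1\}$.

### Local coordinates

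Near $z=1$, define

$$u:=-(1-r)\log\phi_0-r\log\phi_1,\qquad\omega:=\log\phi_1-\log\phi_0,$$

so that $\Pi_k=e^{-ku+w_k\omega}$. Since $u$ has a simple zero at $z=1$, it serves as a local coordinate. Fix $u_0\le1$ so small that $z$ and $\omega$ are analytic on $|u|\le u_0$, with $|z|<\rho$ and $|\omega|\le1$. Note that $|\omega|\le K|u|$, and that $\omega$ is real for real $u$. By (3.2), there is $\gamma>0$ such that the points of $\Omega\setminus\{1\}$ in this coordinate patch lie in

$$D:=\{0<|u|\le u_0:\ \mathrm{Re}\,u\ge\gamma|u|^2\}.$$

For a schedule with $\{w_k\}$ bounded, put

$$\langle w\rangle:=\frac{e^{w\omega}-1}{e^\omega-1},\qquad Q:=\sum_{k\ge0}e^{-ku}\langle w_k\rangle,$$

where $\langle w\rangle=w$ if $\omega=0$. Then $R_0+R_1=(1-e^{-u})^{-1}+(e^\omega-1)Q$. Solving this together with the first equation in (3.3) gives

$$R_0=\frac{1-\langle r\rangle}{1-e^{-u}}-\frac{1-\phi_1}{\phi_0}\,Q,\qquad R_1=\frac{\langle r\rangle}{1-e^{-u}}+\frac{1-\phi_0}{\phi_0}\,Q.\tag{3.4}$$

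These are identities in two independent variables $u$ and $\omega$ with $\mathrm{Re}\,u>0$, so they extend to $\omega=0$ by continuity.

Let $0<\beta\le1$. A function $F$ on $D$ satisfies condition $(\mathrm S_\beta)$ if, for every integer $t\ge1$, there is an analytic function $F^{[t]}$ on $|u|\le u_0$ with

$$|F^{[t]}|\le Ke^{Kt}\ \text{ on }|u|\le u_0,\qquad|F-F^{[t]}|\le Ke^{-\kappa t^\beta}\ \text{ on }D.$$

The condition is preserved by finite sums and by multiplication by $u$.

**Lemma 3.1.** *Assume (A1)-(A2). If $\{w_k\}$ is bounded and $uQ$ satisfies $(\mathrm S_\beta)$, then $\Delta_n(s)\le K\exp(-\kappa n^\beta)$.*

**Proof:** It suffices to consider $|f|\le2$ with $\pi_r(f)=0$, that is, $(1-r)b_0(1)+rb_1(1)=0$. By (3.4), in the coordinate patch

$$b_0R_0+b_1R_1=A_1\cdot uQ+A_2,$$

where $A_1$ and $A_2$ are analytic and bounded uniformly in $f$. The left side is therefore bounded on $\Omega\setminus\{1\}$, and its $n$th coefficient is given by Cauchy's integral over $\partial\Omega$.

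Let $\Gamma$ be the part of $\partial\Omega$ with $|\arg z|\le\theta_0$, for a small fixed $\theta_0$, and put $\rho_1:=\exp(\epsilon_0\theta_0^2)>1$. The rest of $\partial\Omega$ contributes $O(\rho_1^{-n})$. On $\Gamma$ one has $|z|\ge1$, so replacing $uQ$ by $(uQ)^{[t]}$ costs $O(e^{-\kappa t^\beta})$.

The new integrand is analytic near 1. Thus $\Gamma$ can be moved to the arc of $|z|=\rho_1$ with the same endpoints, where the integral is $O(e^{Kt}\rho_1^{-n})$. Take $t$ to be a small multiple of $n$. □

For a periodic schedule of density $r$, the function $uQ$ is analytic at 0. After $u_0$ is decreased, the lemma applies with $\beta=1$.

### An extrapolation formula

The next lemma allows an error to be replaced by corrections at later times, with weights that are summable uniformly in the order of approximation.

**Lemma 3.2.** *For every $m\ge1$ there are functionals $h_0,\ldots,h_m$, each a real linear combination of $F(0),\ldots,F^{(m)}(0)$, with the following property. If $F$ is analytic and $|F|\le1$ on $|v|\le1$, then*

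$$|h_i(F)|\le\frac K{1+i^2},\qquad\Big|F(v)-\sum_{i=0}^mh_i(F)e^{-(1+i^2)v}\Big|\le Ke^{-m}\quad\text{for }|v|\le\frac1{8m},$$

*where $K$ is an absolute constant.*

**Proof:** Write $F=\sum F_pv^p$, so that $|F_p|\le1$. Let $L_0,\ldots,L_m$ be the Lagrange polynomials for the nodes $1+i^2$, and put

$$h_i(F):=\sum_{p\le m}(-1)^pF_pL_i^{(p)}(0).$$

Since $\sum_iL_i(t)(1+i^2)^j=t^j$ for $j\le m$, the difference in the statement vanishes to order $m+1$ at $v=0$.

The product $\prod_{k\ne i}|i^2-k^2|$ equals $m!^2$ for $i=0$ and $(m-i)!(m+i)!/2$ otherwise, so it is at least $m!^2/2$. For $t\ge0$ and $x=1+t$, it follows that

$$|L_i(-t)|\le\frac{2x}{x+i^2}\prod_{k\ge1}\Big(1+\frac x{k^2}\Big)\le\frac{2xe^{\pi\sqrt x}}{1+i^2}.$$

The zeros of $L_i$ are positive, so its coefficients alternate in sign. Hence

$$\sum_p|L_i^{(p)}(0)|=\int_0^\infty|L_i(-t)|e^{-t}dt\le\frac K{1+i^2}.$$

This proves the first bound, and shows that the difference is at most $Ke^m$ on $|v|=1/m$. The Schwarz lemma gives the second bound, since $8>e^2$. □

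## 4. IMPLEMENTATIONS:

Both constructions start from the balanced schedule $s_k=\lceil(k+1)r\rceil-\lceil kr\rceil$, for which $w_k$ equals

$$\xi_k:=\lceil kr\rceil-kr\in[0,1).$$

Changing $(s_{k-1},s_k)$ from $(0,1)$ to $(1,0)$ raises $w_k$ by one and leaves the other $w_j$ unchanged. The cycles are grouped into blocks. The error of each block is passed to later blocks as a *debt* by Lemma 3.2, and debts are repaid by such exchanges.

### Implementation with known cycle laws

**Theorem 4.1.** *Assume (A1)-(A2). For every $0<r<1$ there is a schedule, depending on $r$, $\phi_0$ and $\phi_1$, such that $\{w_k\}$ is bounded and*

$$\Delta_n(s)\le K\exp(-\kappa n^{1/3}).$$

**Proof:** Let $\ell$ be a large integer and $B:=\lceil\ell^{3/2}\rceil$. Block $j$ consists of the indices $jB\le k<(j+1)B$. Only its first $\ell$ symbols will be permuted. Thus $|w_k|\le\ell+1$ at its first $\ell$ indices, and $w_k=\xi_k$ at the others. Until $\ell$ is fixed, constants do not depend on it.

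Each half of a balanced word of length $\ell$ contains at least $\kappa\ell$ symbols of each kind. The word therefore has at least $\kappa\ell^2$ pairs in which a 0 precedes a 1, and at least $\kappa\ell^2$ pairs in the opposite order. Successive adjacent exchanges can thus change the sum of the $w_k$ over the block by any integer $a$ with $|a|\le\kappa\ell^2$.

Suppose block $j$ receives a real debt $d_j$ with $|d_j|\le\kappa\ell^2-1$, where $d_0=0$. Choose its permutation so that $|a+d_j|\le1$, and put

$$F_j(u):=d_j+\sum_{k=0}^{B-1}e^{-ku}\langle w_{jB+k}\rangle.$$

Let $|u|\le1/B$, so that $|\omega|\le K/B$. A term with $k<\ell$ equals $w_{jB+k}+O(\ell^2/B)$, and every other term is $O(1)$. Consequently

$$|F_j(u)|\le K(B+\ell^3/B)\le K\ell^{3/2}.$$

Apply Lemma 3.2 to $F_j$ in the variable $v=Bu$, with $m_j:=\lceil(j+1)^{1/3}\rceil$. This gives real numbers $h_{j,i}$ with $|h_{j,i}|\le K\ell^{3/2}/(1+i^2)$. Add $h_{j,i}$ to the debt of block $j+1+i^2$.

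A block receives at most one contribution for each $i$, so its debt is at most $K\ell^{3/2}$ in modulus. Fix $\ell$ so large that this is below $\kappa\ell^2-1$. The construction then continues indefinitely.

By the definition of the debts, on $D$,

$$Q=\sum_je^{-jBu}(F_j-d_j)=\sum_je^{-jBu}\Big[F_j(u)-\sum_{i\le m_j}h_{j,i}e^{-(1+i^2)Bu}\Big].$$

The $j$th term of the last series is analytic and bounded by $Ke^{Kj}$ on $|u|\le u_0$. On $D$, its bracket is bounded by $K$, and by $Ke^{-m_j}$ when $|Bu|\le1/(8m_j)$. On the rest of $D$,

$$|e^{-jBu}|\le\exp(-\kappa j/m_j^2).$$

The $j$th term is therefore at most $K\exp(-\kappa j^{1/3})$ throughout $D$. The partial sums show that $Q$ satisfies $(\mathrm S_{1/3})$, and Lemma 3.1 applies. □

### Implementation from the density alone

The preceding construction uses the function $\omega(u)$. When this function is unknown, the errors must cancel for all $\omega$ at once. The debts then become measures, and longer blocks are needed to repay them.

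**Theorem 4.2.** *Let $0<r<1$ be of Roth type, and let $0<\beta<1/7$. There is a schedule, depending only on $r$ and $\beta$, such that $0\le w_k<2$ and, in every model satisfying (A1)-(A2),*

$$\Delta_n(s)\le K\exp(-\kappa n^\beta),$$

*with constants that may depend on the model.*

**Proof:** Put $b:=\frac12\min(r,1-r)$ and $I:=[0,b]$. If $k\ge1$ and $\xi_k\in I$, then the balanced schedule has $(s_{k-1},s_k)=(0,1)$, and $\xi_{k\pm1}\notin I$. The exchanges at these indices are therefore disjoint. Any bits $\alpha_k\in\{0,1\}$ supported on them define a schedule with $w_k=\xi_k+\alpha_k$. The *default* choice is $\alpha_k=1$ exactly when $k$ is odd and $\xi_k\in I$.

*Step 1: Removing a smooth part.* Choose a nonincreasing function $\chi$ on $[0,1]$ that equals 1 near 0, vanishes on $[b,1]$, and satisfies $|\chi^{(j)}|\le K^{j+1}j!^2$. Put

$$\Psi(x):=\langle x\rangle+\chi(x)e^{\omega x}.$$

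Near 0 this equals $\langle x+1\rangle$. Hence $\Psi$ has a smooth 1-periodic extension with derivative bounds of the same form. Its Fourier coefficients are analytic in $\omega$ and satisfy $|\hat\Psi_h|\le Ke^{-\kappa\sqrt{|h|}}$ for $|\omega|\le1$.

Define signed measures on $I$ by

$$\bar\mu(dx):=(\tfrac12-\chi(x))\,dx,\qquad\mu_k:=(\alpha_k-\chi(\xi_k))\delta_{\xi_k}-\bar\mu.$$

The atom has weight zero when $\xi_k\notin I$. With $\zeta_h:=e^{-u-2\pi\mathrm ihr}$,

$$Q=\frac{\hat\Psi_0+\bar\mu(e^{\omega x})}{1-e^{-u}}+\sum_{h\ne0}\frac{\hat\Psi_h}{1-\zeta_h}+\sum_ke^{-ku}\mu_k(e^{\omega x}).\tag{4.1}$$

The first term is analytic after multiplication by $u$.

On $D$ one has $|(1+\zeta_h)/2|\le1-\kappa\|hr\|^2$. Indeed, if $|u|\le\|hr\|$, the argument of $\zeta_h$ is at distance at least $\|hr\|$ from $2\pi\mathbb Z$. Otherwise $|\zeta_h|\le\exp(-\gamma\|hr\|^2)$.

In the second term of (4.1), replace $1/(1-\zeta_h)$ by the polynomial $[1-((1+\zeta_h)/2)^t]/(1-\zeta_h)$. The resulting function is analytic and bounded by $Ke^{Kt}$ on $|u|\le u_0$. Since $\|hr\|^2\ge\kappa|h|^{-3}$, the error on $D$ is at most

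$$K\sum_{h\ge1}h^3\exp(-\kappa\sqrt h-\kappa th^{-3})\le K\exp(-\kappa t^{1/7}).$$

It remains to choose the bits so that the third term satisfies $(\mathrm S_\beta)$.

*Step 2: A norm for debts.* Let $\nu$ be the arcsine probability measure on $I$. For a measure $\mu$ on $I$, put

$$|\mu|_m:=\sup\{|\mu(J)|:\ J\subset I\text{ an interval},\ \nu(J)\le1/m\}.$$

This norm is nonincreasing in $m$. Cutting $I$ into $m$ intervals of equal $\nu$-measure, and integrating by parts on each, gives

$$|\mu(P)|\le|\mu|_m\Big(m\int|P|\,d\nu+\int_I|P'|\,dx\Big)\tag{4.2}$$

for every $C^1$ function $P$.

Trigonometric polynomials $S$ of degree at most $m$ satisfy $\int|S'|\le m\int|S|$ over a period [15, Ch. X]. For algebraic polynomials of degree at most $m$, a cosine substitution turns this into $\int_I|P'|\le\pi m\int|P|\,d\nu$. By (4.2) and the Hahn–Banach theorem, every real $\mu$ has the same moments of orders $0,\ldots,m$ as some measure $f\nu$ with $f$ real and

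$$|f|\le5m|\mu|_m.\tag{4.3}$$

Since $2r$ is of Roth type, any $N$ consecutive terms of $\{\xi_{2k}\}$ or of $\{\xi_{2k+1}\}$ place $N|J|+O(N^\epsilon)$ points in each interval $J$, for every $\epsilon>0$ [10, Ch. 2, Thm. 3.2]. As $\chi$ is monotone, the default measures $\mu_k^0$ therefore satisfy

$$\Big|\sum_{t\le k<t+N}\mu_k^0\Big|_m\le K_\epsilon N^\epsilon\tag{4.4}$$

uniformly in $t$ and $m$.

*Step 3: Repaying a debt.* Put $\tau:=(1/7-\beta)/2$, and let $j_0$ be large. Constants in Steps 3 and 4 do not depend on $j_0$. Use the default bits below $2^{j_0}$. For $j\ge j_0$, cut $[2^j,2^{j+1})$ into blocks of length $B:=2^{\lfloor2j/7\rfloor}$. For the block starting at $t$, put $m:=\lceil t^\beta\rceil$ and $A:=\lceil t^\tau\rceil$.

Suppose this block receives a real measure $d_t$ with $|d_t|_m\le A$ as its debt. Choose $f_t$ for $d_t$ as in (4.3). Cut $I$ into $5mA$ intervals $J_l$ of equal $\nu$-measure, so that $|\int_{J_l}f_t\,d\nu|\le1$. Rounding the partial sums of the numbers $-\int_{J_l}f_t\,d\nu$ down, and taking differences, gives integers $\sigma_l\in\{-1,0,1\}$.

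Each $J_l$ has length at least $\kappa(mA)^{-2}$. Among the first $\lceil B/A\rceil$ indices of the block, the number of indices of either parity with $\xi_k\in J_l$ is thus at least

$$\kappa Bm^{-2}A^{-3}-Kt^{\tau/2}\ge\kappa t^\tau-Kt^{\tau/2}>0.$$

If $\sigma_l=1$, switch on the bit at one such even index $k_l$. If $\sigma_l=-1$, switch off the bit at one such odd index $k_l$. Leave all other bits at their default values.

The measure $\sigma:=\sum_l\sigma_l\delta_{\xi_{k_l}}$ satisfies $|\sigma+f_t\nu|_m\le5$. Indeed, a union of consecutive $J_l$ contributes less than 1, and each of two partial intervals contributes at most 2.

Define the measure-valued function

$$\begin{aligned}F_t(u)&:=f_t\nu+\sum_{t\le k<t+B}e^{-(k-t)u}\mu_k\\&=(f_t\nu+\sigma)+\sum_l\sigma_l(e^{-(k_l-t)u}-1)\delta_{\xi_{k_l}}+\sum_{t\le k<t+B}e^{-(k-t)u}\mu_k^0.\end{aligned}$$

Let $|u|\le1/B$. The atoms in the middle sum have weights $O(1/A)$, and an interval of $\nu$-measure at most $1/m$ contains at most $5A+2$ of them. The last sum is bounded by (4.4) and summation by parts. Hence

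$$|F_t(u)|_m\le Kt^{\tau/2},\qquad|u|\le1/B.\tag{4.5}$$

*Step 4: Passing debts forward.* Let $t'\in\{t,t-B\}$ be a multiple of $2B$, and put $t_i:=t'+2B(1+i^2)$ for $0\le i\le m$. These numbers lie in $(t,2t)$, and each is the start of a block.

Apply the functionals of Lemma 3.2 to $e^{-(t-t')u}F_t(u)$, in the variable $v=2Bu$. Evaluating on intervals and using (4.5) shows that the resulting real measures satisfy $|h_{t,i}|_m\le Kt^{\tau/2}/(1+i^2)$. Add $h_{t,i}$ to the debt of the block starting at $t_i$.

For each $i$, a block has at most four senders, two from its own dyadic range and two from the preceding one. Since the norm is nonincreasing in $m$, every debt satisfies $|d_t|_m\le Kt^{\tau/2}\le A$ once $j_0$ is large. This closes the induction. The construction has not used the model.

*Step 5: The estimate.* Apart from finitely many analytic terms, the third term of (4.1) is the sum over all blocks of

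$$\Big[e^{-tu}F_t(u)-\sum_ie^{-t_iu}h_{t,i}\Big](e^{\omega x})+e^{-tu}(d_t-f_t\nu)(e^{\omega x}).\tag{4.6}$$

By (4.2), this function is bounded by $Ke^{Kt}$ on $|u|\le u_0$, where it is analytic.

Now let $u\in D$. The measure $d_t-f_t\nu$ annihilates polynomials of degree at most $m$. Applying (4.2) to the Taylor remainder of $e^{\omega x}$ bounds the second part of (4.6) by $KmA/m!$.

By Lemma 3.2 and (4.2), the first part is at most $Kt^2e^{-m}$ when $|2Bu|\le1/(8m)$. Otherwise it is at most

$$Kt^2e^{-t\,\mathrm{Re}\,u}\le Kt^2\exp\big(-\kappa t/(Bm)^2\big),$$

and $t/(Bm)^2\ge\kappa t^{1/7}$. Thus (4.6) is $O(\exp(-\kappa t^\beta))$ on $D$. The partial sums establish $(\mathrm S_\beta)$, and Lemma 3.1 completes the proof. □

## 5. LOWER BOUNDS:

### Known cycle laws

**Theorem 5.1.** *Assume (A1)-(A2), and let $c$ be bounded with $J(g_0)\ne J(g_1)$. There is a constant $C$ such that only countably many pairs $(s,V)$ satisfy*

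$$E^sc(X_n,U_n)=V+O(\exp(-Cn^{1/3})).$$

*In particular, for all but countably many $V$, every schedule has $|E^sc(X_n,U_n)-V|>\exp(-Cn^{1/3})$ for infinitely many $n$.*

**Proof:** Let $s$ and $s'$ first differ at a large index $k$, and put

$$\delta:=\sup_n|E^sc(X_n,U_n)-E^{s'}c(X_n,U_n)|.$$

Take $f=c$ in (3.3) and eliminate $R_0$. The generating function of the expected costs becomes

$$\frac{b_0}{1-\phi_0}+HR_1,\qquad H:=b_1-b_0\frac{1-\phi_1}{1-\phi_0}.$$

Here $H$ is analytic near 1, and $H(1)=T_1[J(g_1)-J(g_0)]\ne0$.

The functions $R_1$ of the two schedules differ by $\Pi_kW$, where $W$ is analytic in the unit disk and $|W(0)|=1$. By (3.2), $|(1-z)^2W|\le K$ in the disk, uniformly in the schedules.

Consider the arc $z=(1-1/k)e^{\mathrm i\theta}$, $|\theta|\le k^{-1/3}$. There $|H\Pi_kW|\le k\delta$, while (3.1) gives $|\Pi_k|\ge\exp(-Kk^{1/3})$. Jensen's inequality for $(1-z)^2W$ on the circle $|z|=1-1/k$ therefore yields

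$$0\le\frac{k^{-1/3}}\pi\big(\log\delta+Kk^{1/3}\big)+K.$$

Thus, for a constant $C_0$ depending only on the model,

$$\delta\ge\exp(-C_0k^{1/3}).\tag{5.1}$$

Take $C:=C_0+1$. Suppose that the errors of $(s,V)$ and $(s',V')$ are both at most $M\exp(-Cn^{1/3})$ for all $n$. The expected costs agree for $n<k$, so $|V-V'|\le2M\exp(-C(k-1)^{1/3})$. Hence

$$\delta\le4M\exp(-C(k-1)^{1/3}).$$

Together with (5.1), this bounds $k$ in terms of $M$. Only finitely many schedules are therefore possible for each integer $M$, and each schedule determines $V$. □

### A lemma on integer sequences

The bound for unknown cycle laws rests on an arithmetic obstruction. If a smoothed integer sequence is very nearly constant, then the constant is very nearly rational. Below, $*$ denotes convolution on $\mathbb Z$. A Laurent polynomial $P$ is identified with its coefficient sequence, whose $\ell^1$ norm is $|P|_1$.

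**Lemma 5.1.** *Fix $0<\epsilon<1$, and let $\lambda$ be sufficiently large in terms of $\epsilon$. Let $\lambda\le\sigma\le\lambda^{3/2}$ and $G(\ell):=(\sigma\sqrt\pi)^{-1}e^{-\ell^2/\sigma^2}$. Suppose that $N:\mathbb Z\to\mathbb Z$ and $\mu\in\mathbb R$ satisfy $|N-\mu|\le\lambda^8$ everywhere, and*

$$|G*(N-\mu)(\ell)|\le\exp(-\lambda^{1+\epsilon})\qquad\text{for }|\ell|\le\lambda^{2+\epsilon}.\tag{5.2}$$

*Then there is an integer $h$ with*

$$1\le h\le\exp(\lambda\log^4\lambda),\qquad\|h\mu\|\le\exp(-\tfrac12\lambda^{1+\epsilon}).$$

**Proof:** Write $z=e^{\mathrm i\theta}$ with $|\theta|\le\pi$, and put $t:=\sin^2(\theta/2)=(2-z-z^{-1})/4$. Let $\mathcal A$ be the arc on which $t\le\lambda^{-2}$, that is, $|z-1|\le2/\lambda$.

*Step 1: An integer polynomial that is small off $\mathcal A$.* Put

$$d:=\lceil\lambda^2\log^2\lambda\rceil,\qquad\Lambda:=\exp(\tfrac12\log^2\lambda),\qquad\varrho:=(1-\lambda^{-2})^{1/2}.$$

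With $\mathsf T_{2d}$ the Chebyshev polynomial, the function

$$S(z):=2\varrho^{2d}z^d\,\mathsf T_{2d}\big(\cos(\theta/2)/\varrho\big)$$

is a monic real polynomial in $z$ of degree $2d$. Its modulus is at most $2e^{2d/\lambda}$ on the unit circle, and at most $2\Lambda^{-2}$ on the part outside $\mathcal A$.

Consider the polynomials $H_1S+H_2$, where $H_1$ and $H_2$ have degree less than $2d$ and real coefficients bounded by $\Lambda$ and $1/\Lambda$ respectively. Since $S$ is monic, they form a compact symmetric convex body of volume $2^{4d}$ in $\mathbb R^{4d}$. By Minkowski's theorem, it contains a nonzero integer polynomial $P$. This polynomial satisfies

$$\deg P<4d,\qquad|P|_1\le\exp(K\lambda\log^2\lambda),\qquad|P|\le\lambda^{-20}\ \text{ on the circle outside }\mathcal A.\tag{5.3}$$

*Step 2: The sequence $P*N$ is locally constant.* By Poisson summation, the Fourier series of $G$ is $\hat G(\theta)=\sum_je^{-\sigma^2(\theta+2\pi j)^2/4}$. Thus $\hat Ge^{\sigma^2\theta^2/4}$ is at most 3, and equals $1+O(e^{-\lambda^2})$ on $\mathcal A$.

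Since $\theta^2/4=\arcsin^2\sqrt t$, there is an expansion $e^{\sigma^2\theta^2/4}=\sum v_it^i$ with $v_i\ge0$ and $\sum v_i(3\lambda^{-2})^i\le e^{K\lambda}$. Let $F$ be the sum of its first $m:=\lceil\lambda\log^3\lambda\rceil$ terms. Then $|F|_1\le\exp(K\lambda\log^4\lambda)$. Moreover, $|1-F\hat G|$ is at most 2 on the circle, and at most $e^{K\lambda}3^{-m}$ on $\mathcal A$.

By (5.3), $|P(1-F\hat G)|\le2\lambda^{-20}$ on the whole circle, and each Fourier coefficient of this function obeys the same bound. By the Gaussian decay of $G$, the coefficients with index beyond $\pm\lambda^3$ have total modulus at most $e^{-\lambda}$. The $\ell^1$ norm of all the coefficients is therefore at most $\lambda^{-16}$.

On the window $\mathcal W:=\{|\ell|\le\frac12\lambda^{2+\epsilon}\}$, it follows from (5.2) that

$$|P*N-\mu P(1)|\le|P|_1|F|_1\exp(-\lambda^{1+\epsilon})+\lambda^{-8}<\tfrac12.$$

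The integer sequence $P*N$ is thus constant on $\mathcal W$.

*Step 3: Removing the zero at 1.* Let $j\ge0$ be the multiplicity of 1 as a zero of $P$. By Parseval's identity, $|P|\ge1$ at some point of the circle, which must lie in $\mathcal A$. On the disk $|z-1|\le6/\lambda$, (5.3) gives $|P|\le\exp(K\lambda\log^2\lambda)$. The Schwarz lemma then shows that $j\le K\lambda\log^2\lambda$. The integer polynomials $P_i:=P/(1-z)^i$, $0\le i\le j$, therefore satisfy

$$|P_i|_1\le(4d)^j|P|_1\le\exp(K\lambda\log^3\lambda).$$

Suppose that $P_i*N$ equals an integer $A_i$ throughout $\mathcal W$. Evaluate $G*P_i*(N-\mu)$ at 0. The mass of $G$ outside $\mathcal W$ is $O(\exp(-\kappa\lambda^{1+2\epsilon}))$, so (5.2) gives

$$|A_i-\mu P_i(1)|\le\exp(-\tfrac12\lambda^{1+\epsilon}).\tag{5.4}$$

If $i<j$, then $P_i(1)=0$, and (5.4) forces $A_i=0$. This means that $P_{i+1}*N$ is constant on $\mathcal W$. By induction, (5.4) holds for $i=j$. Take $h:=|P_j(1)|$. □

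### Unknown cycle laws

For real $|a|\le1/20$, put

$$\psi(z):=\frac z{2-z},\qquad\phi_0:=\psi\,e^{-ra(1-z)^2},\qquad\phi_1:=\psi\,e^{(1-r)a(1-z)^2}.\tag{5.5}$$

For $n\ge1$, the coefficient of $z^n$ in $\phi_i$ differs from $2^{-n}$ by at most $2^{-n}(e^{9|a|}-1)$, and so is positive. The $\phi_i$ are therefore probability generating functions with mean 2, and they satisfy (A1)-(A2).

They are realized by the following MDP, with states $0,1,\ldots$, actions 0 and 1, and $x_0=0$. From state 0, action $i$ leads to state $n-1$ with probability equal to the $n$th coefficient of $\phi_i$. From any other state, the process moves down by one. The policy $g_i$ always takes action $i$, and action $i$ costs $i$.

For every $a$, one has $J(g_0)=0$, $J(g_1)=1$ and $T_0=T_1=2$. The target $V=r$ thus calls for the density $r$ in all of these models.

**Theorem 5.2.** *Let $0<r<1$ be of Roth type, and let $s$ be any schedule. For Lebesgue-almost every $a$ in $[-1/20,1/20]$, there is no $\beta>1/7$ for which the model (5.5) satisfies*

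$$E^sc(X_n,U_n)=r+O(\exp(-n^\beta)).\tag{5.6}$$

**Proof:** Suppose otherwise. Then (5.6) holds for one $\beta\in(1/7,1)$ on a set of parameters of positive measure.

By the strong law of large numbers, the first $k$ cycles take time $2k+o(k)$, of which $2\sum_{j<k}s_j+o(k)$ is spent under $g_1$. Hence (5.6) forces $w_k=o(k)$. Put

$$B_n(k):=2^{-n}\binom nk,\qquad M_j(n):=\sum_kB_n(k)w_k^j.$$

*Step 1: Separating the moments.* Let $\rho_n(a)$ be the $n$th coefficient of

$$\frac2{2-z}(R_0+R_1)=\frac2{2-z}\sum_k\psi^ke^{aw_k(1-z)^2}.$$

The generating function of $P[\eta_n=i]$ is $R_i(1-\phi_i)/(1-z)$. The functions $(1-z)/(1-\phi_i)$ are analytic in a disk of radius greater than one, and equal $1/2$ at $z=1$. Thus (5.6) implies $\rho_n(a)=1+O(\exp(-n^\beta))$.

Each $\rho_n$ is an entire function of $a$. A countable union argument therefore gives a compact set $\mathcal E\subset[-1/20,1/20]$ of positive measure on which this estimate holds with a single constant.

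On $|z|=1$, one has $|\psi|=(1+2|1-z|^2)^{-1/2}\le\exp(-|1-z|^2/4)$. Hence $|\phi_i|\le1$ on the circle for all complex $|a|\le1/4$. Only the terms $k\le n$ contribute to $\rho_n$, so $|\rho_n(a)|\le2(n+1)$ for these $a$.

Since $\mathcal E$ has positive length, its harmonic measure in $\{|a|<1/4\}\setminus\mathcal E$ is bounded below on the circle $|a|=1/8$. The two-constants theorem [13, §4.3], which bounds $\log|\rho_n-1|$ by the harmonic-measure average of its boundary bounds, gives

$$|\rho_n(a)-1|\le K\exp(-\kappa n^\beta),\qquad|a|=1/8.$$

Now $\sum_nB_n(k)z^n=2\psi^k/(2-z)$. The coefficient of $a^j$ in $\rho_n$ is therefore $\nabla^{2j}M_j(n)/j!$, where $\nabla$ is the backward difference and $M_j(n)=0$ for $n<0$. Cauchy's estimate gives

$$|\nabla^{2j}M_j(n)|\le K\,j!\,8^j\exp(-\kappa n^\beta),\qquad j\ge1.$$

Sum this from infinity $2j$ times. Since $\sum_ii^{2j}\exp(-\kappa i^\beta)\le(Kj)^{Kj}$, there are polynomials $\bar M_j$ of degree less than $2j$ such that

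$$|M_j(n)-\bar M_j(n)|\le(Kj)^{Kj}\exp(-\kappa n^\beta),\qquad j\ge1,\ n\ge0.\tag{5.7}$$

*Step 2: The polynomials are constant.* Since $M_1(n)=o(n)$, the polynomial $\bar M_1$ is constant and $M_1$ is bounded.

Interpolate $w$ linearly, extend it by zero to negative arguments, and put $W_k(x):=w_{k+x\sqrt k}/\sqrt k$. These functions are 1-Lipschitz. They are bounded at 0 because $|w_k-M_1(2k)|\le\sqrt k$.

Let $W$ be a locally uniform subsequential limit. The central limit theorem, applied to $M_1(\lfloor2k+2x\sqrt k\rfloor)/\sqrt k$, gives

$$\int W(x+y)e^{-y^2}dy=0\qquad\text{for all real }x.$$

Gaussian convolution is injective on functions of linear growth, so $W=0$. Thus $w_k=o(\sqrt k)$.

For even $j$, it follows that $M_{j+2}(n)\le o(n)M_j(n)$. Starting from $M_0=1$, induction and (5.7) show that every even $\bar M_j$ is constant. The odd ones are constant by the Cauchy–Schwarz inequality. Also, $w_k^j\le M_j(2k)/B_{2k}(k)=O(\sqrt k)$ for every even $j$, whence

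$$\max_{k\le n}|w_k|\le n^{o(1)}.\tag{5.8}$$

Let $1\le m\le n/2$. For $i\le m$, the ratio

$$\frac{B_{n-i}(k)}{B_n(k)}=2^i\prod_{l<i}\frac{n-k-l}{n-l}$$

is a polynomial of degree $i$ in $k$. Each power $k^i$ with $i\le m$ is a combination of these ratios, with coefficients of modulus at most $n^{Km}$. Applying (5.7) to the differences $M_j(n-i)-M_j(n)$ therefore gives

$$\Big|\sum_kB_n(k)\,k^i\big(w_k^j-M_j(n)\big)\Big|\le n^{Km}\exp(-\kappa n^\beta),\qquad i,j\le m.\tag{5.9}$$

In other words, under the binomial weights, polynomials of low degree can hardly detect any dependence between $k$ and $w_k$.

*Step 3: Producing an integer sequence.* Fix $0<\epsilon<1/10$ with $1+5\epsilon<7\beta$. Let $p/q$ be a continued-fraction convergent of $r$ with $q$ large and $\delta:=qr-p>0$. Put

$$\lambda:=\sqrt q,\qquad n:=\lceil\lambda^7\rceil,\qquad\sigma:=\delta\sqrt{n/2}.$$

Since $r$ is of Roth type, $\lambda^{-2-o(1)}\le\delta\le\lambda^{-2}$. In particular, $\lambda\le\sigma\le\lambda^{3/2}$.

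The numbers $\delta k+qw_k=q\sum_{j<k}s_j-pk$ are integers. Define

$$N(\ell):=\#\{0\le k\le n:\ \delta k+qw_k=\ell+\lfloor\delta n/2\rfloor\}.$$

It will be shown that Lemma 5.1 applies with $\mu=1/\delta$. Clearly $|N-\mu|\le\lambda^8$.

Fix $|\ell|\le\lambda^{2+\epsilon}$, and let $\varphi(x):=\sqrt{2/(\pi n)}\,e^{-2x^2/n}$. Then

$$G*N(\ell)=\frac1\delta\sum_{k=0}^n\varphi(k-n/2+y_k),\qquad y_k:=\frac{qw_k-\ell+\delta n/2-\lfloor\delta n/2\rfloor}\delta.\tag{5.10}$$

Put $L:=\lambda^{4+3\epsilon}$, $L':=\lambda^{4+2\epsilon}$ and $Z:=\lambda^{1+5\epsilon}$. By (5.8), $|y_k|\le L'$.

Extend $B_n$ to complex arguments through the Gamma function. Stirling's formula gives $B_n(n/2+x)=\varphi(x)e^{O(1)}$ for complex $|x|\le n^{3/4}$. Hence

$$\Phi(x,y):=\frac{\varphi(x+y)}{B_n(n/2+x)}=\exp\Big(-\frac{4xy+2y^2}n+O(1)\Big)$$

is analytic on $|x|\le3L$, $|y|\le3L'$, and bounded there by $e^{K_1Z}$ for an absolute constant $K_1$.

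Let $\Phi_m$ be its Taylor polynomial of degree $m:=\lceil(K_1+1)Z\rceil$ in each variable. For $|y|\le L'$, Cauchy's estimates give

$$|\Phi-\Phi_m|\le e^{-Z}\quad\text{if }|x|\le L,\qquad|\Phi_m|\le Ke^{K_1Z}(|x|/L)^m\quad\text{if }|x|>L.$$

In the second range, for $x=k-n/2$ and real $y$, both $B_n(k)$ and $\varphi(x+y)$ are at most $e^{-x^2/n}$. Since $L^2/n\sim\lambda^\epsilon Z$, this decay dominates the growth of $\Phi_m$. For all $0\le k\le n$ and real $|y|\le L'$, it follows that

$$\varphi(k-n/2+y)=B_n(k)\Phi_m(k-n/2,y)+O(e^{-Z}).\tag{5.11}$$

The quantity $\Phi_m(k-n/2,y_k)$ is a polynomial in $(k,w_k)$, of degree at most $m$ in each variable and with coefficients of modulus at most $n^{Km}$. Also $m\log n=o(n^\beta)$. Apply (5.11), then (5.9), and then (5.11) again, to obtain

$$\sum_{k=0}^n\varphi(k-n/2+y_k)=\sum_{k'=0}^nB_n(k')\sum_{k=0}^n\varphi(k-n/2+y_{k'})+O(ne^{-Z}).$$

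By Poisson summation and Gaussian decay, each inner sum on the right is $1+O(e^{-\kappa n})$. Likewise $\sum_\ell G(\ell)=1+O(e^{-\lambda^2})$. Together with (5.10), this proves (5.2) for large $q$.

*Step 4: The contradiction.* Lemma 5.1 provides integers $h$ and $A$ with $1\le h\le\exp(\lambda\log^4\lambda)$ and $|h/\delta-A|\le\exp(-\frac12\lambda^{1+\epsilon})$. Multiplying by $\delta=qr-p$ gives

$$\|Aq\,r\|\le\exp(-\tfrac12\lambda^{1+\epsilon}),\qquad1\le Aq\le\exp(2\lambda\log^4\lambda).$$

For large $q$, this contradicts the bound $\|Aq\,r\|\ge\kappa(Aq)^{-2}$, which holds because $r$ is of Roth type. □

## REFERENCES:

[1] E. Altman and A. Shwartz, "Time-sharing policies for controlled Markov chains," *Operations Research* vol. 41, pp. 1116-1124 (1993).

[2] A. Borichev, M. Sodin and B. Weiss, "Spectra of stationary processes on $\mathbb Z$," in *50 Years with Hardy Spaces,* Birkhäuser (2018).

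[3] P. Borwein and T. Erdélyi, "Littlewood-type problems on subarcs of the unit circle," *Indiana Univ. Math. J.* vol. 46, pp. 1323-1346 (1997).

[4] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order," *Ann. of Math.* vol. 158, pp. 679-710 (2003).

[5] A. De, R. O'Donnell and R. A. Servedio, "Optimal mean-based algorithms for trace reconstruction," *Proceedings of the 49th ACM Symposium on Theory of Computing* (2017).

[6] M. Fekete, "Über die Verteilung der Wurzeln bei gewissen algebraischen Gleichungen mit ganzzahligen Koeffizienten," *Math. Z.* vol. 17, pp. 228-249 (1923).

[7] C. S. Güntürk, "One-bit sigma-delta quantization with exponential accuracy," *Comm. Pure Appl. Math.* vol. 56, pp. 1608-1630 (2003).

[8] C. S. Güntürk, "Approximation by power series with ±1 coefficients," arXiv:math/0503373 (2005).

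[9] C. S. Güntürk and W. Li, "Approximation with one-bit polynomials in Bernstein form," arXiv:2112.09183 (2021).

[10] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences,* Wiley, New York (1974).

[11] A. M. Makowski and A. Shwartz, *Implementation issues for Markov decision processes,* Technical Report TR-86-63, Systems Research Center, University of Maryland (1986).

[12] F. Nazarov and Y. Peres, "Trace reconstruction with $\exp(O(n^{1/3}))$ samples," arXiv:1612.03599 (2016).

[13] T. Ransford, *Potential Theory in the Complex Plane,* Cambridge University Press (1995).

[14] J. A. Williamson, "Some renewal theorems for non-negative independent random variables," *Trans. Amer. Math. Soc.* vol. 114, pp. 417-445 (1965).

[15] A. Zygmund, *Trigonometric Series,* Second Edition, Cambridge University Press (1959).
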